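# When Do Non-Uniformly Aggregated Data Come from a Stationary Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency domain methods for aggregated data treat series reported over windows of different lengths as averages of one jointly stationary process. We ask whether such a process has to exist. Suppose that the covariances of the reports are positive semidefinite and depend only on the time lag. Call them *realisable* if a stationary process can reproduce any finite number of them to arbitrary accuracy. We show that realisability is automatic if and only if the reporting periods are nested.

For two series we give an exact criterion in terms of the modulus of the cross-spectrum. We measure a violation by the factor by which the autocovariances must be inflated to remove it. The worst violation is exactly $\sqrt{\min(p,q)}$ when the ratio of the periods is $p/q$ in lowest terms, and it is unbounded when the ratio is irrational. We also find the exact bandwidth at which violations begin for two series. For any number of series with pairwise coprime periods, we determine the worst violation to within a factor of two.

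## I Introduction

Economic, medical and climate records are often published as averages, with each source choosing its own reporting period. Bhowmik, Ghosh and Koyejo [1] fit a linear model $y(t)=x(t)^\top\beta+\epsilon(t)$ to such data. They regard the target and the features as components of a weakly stationary process, estimate $\beta$ at low frequencies, and bound the error caused by aliasing.

This manuscript studies the premise of that approach. Joint stationarity makes the covariance of two reports depend only on the series involved and the time between them. Is that all it implies?

A small example shows that it is not. Let a feature $X$ be reported at even times as white noise of unit variance. Let a target $Y$ be reported at multiples of 3 by carrying forward the latest value of $X$. Both series are white, and $E[Y(t)X(t')]$ equals 1 if $t-t'\in\{0,1\}$ and 0 otherwise. Every covariance therefore depends only on the lag. But if the reports were samples of jointly stationary moving averages $\bar x,\bar y$, we would have $\bar x(t)=\bar y(t)=\bar x(t-1)$ for all $t$. This gives $X(2)=X(0)$, a contradiction.

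Our contributions are as follows.

1. We characterise the realisable covariances of two series with arbitrary periods (Theorem 1).
2. We find the worst violation for every pair of periods. The same construction gives weakly correlated reports that force an exact linear relation between the underlying moving averages (Theorem 2).
3. We find the bandwidth threshold for violations by two series (Theorem 3).
4. For many series, we show that only nested periods are free of obstructions, and we determine the worst violation for pairwise coprime periods to within a factor of two (Theorem 4).

**Related work.** Identification results for mixed-frequency data [2, 3] assume that a high-frequency model exists and ask whether it is unique. Coprime sampling [4] also starts from an existing process. We know of no earlier characterisation of existence for non-nested periods.

Mathematically, ours is an extension problem for positive definite functions [5]. The closest work concerns positive semidefinite (PSD) completion. Grone et al. [6] showed that local positivity guarantees a completion exactly for chordal patterns. Blekherman and Shu [7] computed the necessary diagonal inflation for patterns built from chordal and series-parallel graphs by cones and clique sums, where it is at most $\sqrt2$. Coprime periods produce complete multipartite block patterns, for which the inflation is unbounded. Our Lemma 3 randomises the Schur complement step in their cone theorem.

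Several other ingredients are classical. The duality in Theorem 1 is a form of the converse to Schur's test [8]. The finite matrix analogue of Theorem 2(a) is the standard square-root bound on the factorisation norm $\gamma_2$ [9]. Its $2\times2$ case is the gap between Tsirelson's bound and the Popescu–Rohrlich box [10, 11]. The threshold in Theorem 3 is that of the Fine–Wilf periodicity theorem [12]. Our lower bound for many series uses the signings of Marcus, Spielman and Srivastava [13]. Bounds of a similar algebraic shape occur for incompatible quantum measurements [14].

## II Frequency Domain Formulation

Write $z=(z_0,\dots,z_d)=(y,x_1,\dots,x_d)$, where $d\ge1$. A *fine-scale process* is a real, centred, mean-square continuous and jointly weakly stationary process $z$ on $\mathbb R$. Series $i$ has period $T_i$, and it reports

$$\bar z_i(t)=\frac1{T_i}\int_{t-T_i}^t z_i(s)\,ds,\qquad t\in\Lambda_i=T_i\mathbb Z .$$

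Offsets between the grids can be removed by shifting each component separately. Put $\nu_i=2\pi/T_i$. The averaging filter has transfer function $U_i(\omega)=(1-e^{-\iota\omega T_i})/(\iota\omega T_i)$, whose zeros lie in $\nu_i\mathbb Z$. The periods are *nested* if, for every two of them, one is an integer multiple of the other.

The reports determine the functions $c_{ij}:\Lambda_i+\Lambda_j\to\mathbb R$ given by $c_{ij}(t-t')=E[\bar z_i(t)\bar z_j(t')]$. Now let $c=(c_{ij})$ be any family of real functions on these domains.

- We call $c$ **admissible** if the matrix $(c_{ij}(t-t'))$, indexed by the pairs $(i,t)$ with $t\in\Lambda_i$, is symmetric and PSD. Equivalently, $c$ is the covariance of some Gaussian reports.
- We call $c$ **realisable** if it is a pointwise limit of report covariances of fine-scale processes.

Allowing limits means that non-realisability survives small perturbations of $c$.

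For $\kappa>0$, let $c^\kappa$ be obtained by multiplying each $c_{ii}$ by $\kappa$. When $\kappa>1$, this is the effect of adding independent noise to each series, with the same autocorrelation as that series. Define

$$\kappa(c)=\inf\{\kappa>0:c^\kappa\text{ is realisable}\},\qquad K(T_0,\dots,T_d)=\sup_{c\text{ admissible}}\kappa(c).$$

We shall see that an admissible $c$ is realisable exactly when $\kappa(c)\le1$.

Let $\Gamma=\Lambda_0+\dots+\Lambda_d$, regarded as a discrete group, and let $\hat\Gamma$ be its compact dual. A real frequency $\omega$ gives the character $t\mapsto e^{\iota\omega t}$. Restricting characters to $\Lambda_i$ gives the aliasing map $\pi_i$ from $\hat\Gamma$ onto $\mathbb T_i=\mathbb R/\nu_i\mathbb Z$. For two series, $\hat\Gamma$ is a circle if $T_0/T_1$ is rational, and it is $\mathbb T_0\times\mathbb T_1$ otherwise. We regard functions on $\mathbb T_i$ as functions on $\hat\Gamma$, and also as periodic functions on $\mathbb R$.

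For admissible $c$, let $S_i$ be the spectral measure of $c_{ii}$ on $\mathbb T_i$, and let $\|\cdot\|_i$ be the norm of $L^2(S_i)$. Suppose that $d=1$ and that $c_{01}(t)=\int\chi(t)\,dG(\chi)$ for a finite complex measure $G$ on $\hat\Gamma$, which is then unique. Set

$$\rho=\sup\Big|\int ab\,dG\Big|,\qquad \rho^\#=\sup\int|a||b|\,d|G| . \tag{1}$$

Both suprema run over continuous $a$ on $\mathbb T_0$ and $b$ on $\mathbb T_1$ with $\|a\|_0,\|b\|_1\le1$. If no such $G$ exists, put $\rho^\#=\infty$.

The number $\rho$ is the largest correlation between linear combinations of the two reported series, so admissibility says that $\rho\le1$. The number $\rho^\#$ is the same quantity computed after deleting the phase of the cross-spectrum.

## III Main Results

**Theorem 1.** *Let $d=1$ and let $c$ be admissible. Then $\kappa(c)=\rho^\#$. In particular, $c$ is realisable if and only if $\rho^\#\le1$.*

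A fine-scale process has coherence at most $\gamma$ at every frequency exactly when its spectrum stays PSD after both auto-spectra are multiplied by $\gamma$. For realisable data, $\rho^\#$ is therefore the least peak coherence compatible with the reports, with limits allowed as above. It can greatly exceed every correlation visible in them.

**Theorem 2.** *Let $d=1$. Put $R=\min(p,q)$ if $T_0/T_1=p/q$ in lowest terms, and $R=\infty$ if $T_0/T_1$ is irrational.*

*(a) $K(T_0,T_1)=\sqrt R$.*

*(b) For every positive integer $r\le R$ there is a non-zero Gaussian fine-scale process, with smooth and compactly supported spectral density, whose reports satisfy $\rho\le r^{-1/2}$ and have the following property. In every fine-scale process with the same report covariances, $\bar z_0$ is exactly an all-pass filter of $\bar z_1$.*

Say that $c$ has *bandwidth* $W>0$ if $c_{01}(t)=\int_{-W}^We^{\iota\omega t}g(\omega)\,d\omega$ for an integrable $g$. No restriction is placed on the autocovariances. Let $K_W$ be the supremum of $\kappa(c)$ over admissible $c$ of bandwidth $W$.

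**Theorem 3.** *Let $d=1$, with periods that are not nested. Let $\nu_*$ be the greatest common divisor of $\nu_0$ and $\nu_1$, taken to be $0$ if their ratio is irrational. Every admissible $c$ of bandwidth $W$ is realisable if and only if*

$$2W\le\nu_0+\nu_1-\nu_* . \tag{2}$$

*If the ratio is irrational, then for every $W$,*

$$\Big\lceil\frac{2W}{\nu_0+\nu_1}\Big\rceil\le K_W^2\le\Big\lceil\frac{2W}{\max(\nu_0,\nu_1)}\Big\rceil . \tag{3}$$

**Theorem 4.** *(a) For arbitrary periods, let $K'=\max_{i<j}K(T_i,T_j)$. Then $K'\le K\le dK'$. Every admissible $c$ is realisable if and only if the periods are nested.*

*(b) Let $T_i=p_iT$, where $p_0\ge\dots\ge p_d\ge1$ are pairwise coprime integers. For $1\le k\le d$, let $\kappa_k$ be the positive root of*

$$\kappa(\kappa+k-1)=kp_k .$$

*Then*

$$\tfrac12\max_k\kappa_k\le K\le\max_k\kappa_k .$$

*(c) In the setting of (b), suppose that $p_d\ge6d$. Then some admissible $c$ has every pair of series realisable and has $\kappa(c)=d$. No larger value is possible when every pair is realisable.*

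For instance, pairwise coprime periods between $p\ge2$ and $2p$ give $K$ of order $\sqrt{dp}$, while each pair gives order $\sqrt p$. All our lower bounds on $K$ and $K_W$ are attained by reports in which each series is white and the cross-covariances are restrictions of Schwartz functions.

## IV Proofs of Main Results

Besides Bochner's theorem, we use the following facts.

(i). Realisable families form a closed convex cone, since independent processes can be added. Deleting a series, or adjoining a zero series, preserves realisability.

(ii). Every finite positive measure on $\mathbb T_i$ is the image under $\pi_i$ of one on $\hat\Gamma$. To obtain it, spread the mass along the fibres by Haar measure.

(iii). Consider a partial real symmetric matrix with specified diagonal. If its graph of specified entries is chordal and all its fully specified principal submatrices are PSD, then it has a PSD completion [6].

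(iv). Every finite bipartite graph with degree $m_1\ge2$ on one side and degree $m_2\ge2$ on the other has a signing whose signed adjacency matrix has norm at most $\sqrt{m_1-1}+\sqrt{m_2-1}$. This is [13, Theorem 5.3] applied to biregular graphs.

We first prove three lemmas. The first removes the averaging filters from the problem.

**Lemma 1.** *A real family $c$ is realisable if and only if there is a finite measure $F$ on $\hat\Gamma$, with Hermitian PSD matrix values, such that*

$$c_{ij}(t)=\int\chi(t)\,dF_{ij}(\chi)\quad\text{for all }t\in\Lambda_i+\Lambda_j . \tag{4}$$

*If $\Gamma=T\mathbb Z$, the following condition is sufficient. For every finite $A\subset\Gamma$ there are real random variables $V_i(t)$, $t\in A$, with $E[V_i(t)V_j(t')]=c_{ij}(t-t')$ whenever $t-t'\in\Lambda_i+\Lambda_j$.*

*Proof.* Suppose that $c$ is realisable. Restrict the covariance functions of the approximating moving averages to the countable group $\Gamma$. They are positive definite, and they are uniformly bounded because their diagonal entries at lag zero converge. A subsequence converges pointwise, and Bochner's theorem applied to the limit gives (4).

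Conversely, suppose that (4) holds. The real frequencies form a subgroup of $\hat\Gamma$ with trivial annihilator, so they are dense. They remain dense after removing $\bigcup_i\nu_i\mathbb Z$. Approximate $F$ weakly by finitely many PSD atoms at the remaining frequencies, and replace each atom by a narrow smooth bump. This gives PSD densities $H(\omega)$ whose compact supports avoid $\bigcup_i\nu_i\mathbb Z$.

Since $c$ is real, we may replace $H$ by $\frac12(H(\omega)+\overline{H(-\omega)})$. With $U=\operatorname{diag}(U_i)$, the matrix $U^{-1}H(U^{-1})^*$ is then the spectral density of a real Gaussian process. Its moving averages have density $H$, so its report covariances approximate $c$.

For the last assertion, take $A=\{T,\dots,nT\}$ and extend $V$ by zero. The function $\tau\mapsto n^{-1}\sum_tE[V(t+\tau)V(t)^\top]$ is positive definite on $\Gamma$. At $\tau\in\Lambda_i+\Lambda_j$, its $(i,j)$ entry is $(1-|\tau|/(nT))_+\,c_{ij}(\tau)$. A subsequential limit again gives (4). ∎

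By (ii) and Lemma 1, any admissible family with zero cross-covariances is realisable. Together with (i), this shows that for admissible $c$ and $\kappa>0$, the family $c^\kappa$ is realisable exactly when $\kappa\ge\kappa(c)$.

The next lemma turns finite patterns of frequencies into reports. Let $E\subset\mathbb R$ be a finite set whose elements are distinct in $\hat\Gamma$, and let $E_i$ be its image in $\mathbb T_i$. For $e\in E$, let $h(e)$ be a Hermitian $(d+1)\times(d+1)$ matrix with zero diagonal.

Call a tuple $w$ of functions $w_i:E\to\mathbb C$ *periodic* if $w_i(e)$ depends only on the image of $e$ in $E_i$. Call it *balanced* if the modulus $|w_i(e)|$ depends only on that image. For balanced $w$, put

$$N(w)=\sum_i\sum_{u\in E_i}|w_i(u)|^2,\qquad Q(w)=\sum_{e\in E}\sum_{i\ne j}w_i(e)h_{ij}(e)\overline{w_j(e)} .$$

**Lemma 2.** *Assume that $\Lambda_i+\Lambda_j=\Gamma$ for all $i\ne j$, and that $N(w)+Q(w)\ge0$ for all periodic $w$. Then there is an admissible $c$ such that $\kappa(c)\ge-Q(w)/N(w)$ for every non-zero balanced $w$. Each series is white, and the cross-spectra are smooth and supported in any prescribed neighbourhood of $E\cup(-E)$.*

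*Proof.* Translate $E$ slightly so that $e+e'\notin\nu_i\mathbb Z$ for all $e,e'\in E$ and all $i$. This preserves the congruences within $E$. Choose an interval $J$ about zero so small that, for each $i$, the arcs $\pm(u+J)$ with $u\in E_i$ are pairwise disjoint in $\mathbb T_i$. Let $\varphi$ be smooth and supported in $J$, with $0\le\varphi\le1$ and with $\varphi=1$ on a subinterval $J'$.

Let $S_i$ be Lebesgue measure. For $i\ne j$, define the real function $c_{ij}(t)=\int e^{\iota\omega t}g_{ij}(\omega)\,d\omega$, where

$$g_{ij}(\omega)=\sum_{e\in E}\Big[h_{ij}(e)\varphi(\omega-e)+\overline{h_{ij}(e)}\,\varphi(-\omega-e)\Big]. \tag{5}$$

Admissibility means that, for all trigonometric polynomials $a_i$ on $\mathbb T_i$,

$$\sum_i\int_{\mathbb T_i}|a_i|^2+\sum_{i\ne j}\int_{\mathbb R}a_ig_{ij}\bar a_j\ge0 .$$

For each $\eta\in J$ we have $N+\varphi(\eta)Q\ge0$ on periodic tuples. Apply this to $a_i(e+\eta)$ and to $\overline{a_i(-e-\eta)}$, add the results, and integrate over $\eta$. Since the arcs are disjoint, admissibility follows.

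Now suppose that $c^\kappa$ is realisable, and take $F$ from Lemma 1. Then $\pi_iF_{ii}=\kappa S_i$. For $i\ne j$, the measure $F_{ij}$ is the image of $g_{ij}\,d\omega$, because $c_{ij}$ is prescribed on all of $\Gamma$.

Given a balanced $w$, define $\tilde w_i$ on $\hat\Gamma$ as follows. It equals $w_i(e)$ on each $e+J'$. It equals $|w_i(u)|$ on the rest of each set $\pi_i^{-1}(u+J')$, and it vanishes elsewhere. Its modulus is a function on $\mathbb T_i$, so

$$0\le\sum_{i,j}\int\tilde w_i\overline{\tilde w_j}\,dF_{ij}=|J'|\big(\kappa N(w)+Q(w)\big).\qquad∎$$

When $d=1$, the set $E$ is the edge set of a simple bipartite graph on $E_0\sqcup E_1$. The hypothesis says that $h_{01}$, viewed as an $E_0\times E_1$ matrix, has norm at most 1. If $h_{01}$ does not vanish on $E$, the choice $w_0=1$, $w_1=-h_{01}/|h_{01}|$ gives

$$\kappa(c)\ge\frac{2\sum_{e}|h_{01}(e)|}{|E_0|+|E_1|}. \tag{6}$$

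The last lemma supplies our upper bound for coprime periods.

**Lemma 3.** *For $0\le i,j\le d$, $s\in\mathbb Z_{p_i}$ and $s'\in\mathbb Z_{p_j}$, let finite real matrices $C_i(s)$ and $C_{ij}(s,s')$, $i\ne j$, be given. Suppose that for every selection $(s_0,\dots,s_d)$, the matrix with diagonal blocks $C_i(s_i)$ and off-diagonal blocks $C_{ij}(s_i,s_j)$ is symmetric and PSD. Let $\kappa\ge1$ satisfy $\kappa(\kappa+k-1)\ge kp_k$ for $1\le k\le d$. Then there are centred random vectors $V_i^s$, all on one probability space, with*

$$\operatorname{Var}(V_i^s)=\kappa C_i(s),\qquad\operatorname{Cov}(V_i^s,V_j^{s'})=C_{ij}(s,s')\quad(i\ne j).$$

*Proof.* We use induction on $d$. The case $d=0$ is immediate. Put $p=p_d$. For $\ell\in\mathbb Z_p$ and $i<d$, define the regression matrix

$$B_i^s(\ell)=C_{id}(s,\ell)\,C_d(\ell)^+,$$

where $+$ denotes the pseudoinverse. Positivity gives $B_i^s(\ell)C_d(\ell)=C_{id}(s,\ell)$. For each fixed $\ell$, the Schur complements

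$$C_i(s)-B_i^s(\ell)C_d(\ell)B_i^s(\ell)^\top,\qquad C_{ij}(s,s')-B_i^s(\ell)C_d(\ell)B_j^{s'}(\ell)^\top$$

satisfy the hypothesis for the indices $0,\dots,d-1$. Let $Y_i^s(\ell)$ be the vectors that induction provides for them.

Choose centred Gaussian scalars $\xi_0,\dots,\xi_d$ such that, for distinct $i,j<d$,

$$E\xi_i^2=\kappa,\qquad E\xi_i\xi_j=1,\qquad E\xi_i\xi_d=p,\qquad E\xi_d^2=\kappa p .$$

Such scalars exist. On vectors whose last coordinate is zero and whose coordinates sum to zero, the proposed covariance has eigenvalue $\kappa-1\ge0$. On the orthogonal plane it is

$$\begin{pmatrix}\kappa+d-1&p\sqrt d\\p\sqrt d&\kappa p\end{pmatrix},$$

which is PSD because $\kappa(\kappa+d-1)\ge dp$.

Let $L$ be uniform on $\mathbb Z_p$, and let $X(\ell)$ be centred with variance $C_d(\ell)$. Take $L,\xi,X,Y$ independent, and set

$$V_i^s=\xi_iB_i^s(L)X(L)+Y_i^s(L)\quad(i<d),\qquad V_d^\ell=\xi_d\,\mathbf 1\{L=\ell\}\,X(\ell).$$

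Condition on $L$. For distinct $i,j<d$, the first summands restore exactly what the Schur complement subtracted from $C_{ij}(s,s')$. In the variance of $V_i^s$, both summands carry the factor $\kappa$, and they add to $\kappa C_i(s)$. Finally,

$$\operatorname{Cov}(V_i^s,V_d^\ell)=p\cdot\tfrac1p\,B_i^s(\ell)C_d(\ell)=C_{id}(s,\ell),\qquad\operatorname{Var}(V_d^\ell)=\kappa C_d(\ell).\qquad∎$$

### IVa Proof of Theorem 1

Suppose that $c^\kappa$ is realisable, and take $F$ from Lemma 1. Then $G=F_{01}$ exists and $\pi_iF_{ii}=\kappa S_i$. The density $f$ of $F$ with respect to its trace satisfies $|f_{01}|^2\le f_{00}f_{11}$. The Cauchy–Schwarz inequality gives $\int|a||b|\,d|G|\le\kappa\|a\|_0\|b\|_1$. Hence $\rho^\#\le\kappa(c)$.

Conversely, let $\rho^\#<\kappa<\infty$, and consider

$$\mathcal M=\{(\pi_0F_{00},\pi_1F_{11}):F\text{ is PSD and }F_{01}=G\}.$$

This set is convex. It is weak-* closed, because the masses of the measures $F$ are eventually bounded along any convergent net, so they have a cluster point. By (ii), it is also closed under adding positive measures.

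Suppose that $(\kappa S_0,\kappa S_1)\notin\mathcal M$. Separation gives real continuous functions $v_i$ on $\mathbb T_i$ with

$$\kappa\sum_i\int v_i\,dS_i<\inf_{\mu\in\mathcal M}\sum_i\int v_i\,d\mu_i . \tag{7}$$

Since we can add point masses to $\mu$, both functions are non-negative. Adding a small constant makes them strictly positive and preserves (7).

Take $F_{00}=\sqrt{v_1/v_0}\,|G|$, $F_{11}=\sqrt{v_0/v_1}\,|G|$ and $F_{01}=G$. This measure is PSD, so the right side of (7) is at most

$$2\int\sqrt{v_0v_1}\,d|G|\le2\rho^\#\Big(\int v_0\,dS_0\int v_1\,dS_1\Big)^{1/2}\le\rho^\#\sum_i\int v_i\,dS_i .$$

This contradicts (7). Thus $(\kappa S_0,\kappa S_1)\in\mathcal M$, and $c^\kappa$ is realisable by Lemma 1. ∎

### IVb Proof of Theorem 2

*Upper bound.* We prove the bound $K\le\max_k\kappa_k$ of Theorem 4(b), which for $d=1$ reads $K\le\sqrt R$. Rescale time so that $T_i=p_i$ and $\Gamma=\mathbb Z$. Let $c$ be admissible and let $A\subset\mathbb Z$ be finite.

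Index block $(i,s)$ by the times $t\in A$ with $t\equiv s\pmod{p_i}$, and fill $C_i(s)$ and $C_{ij}(s,s')$ with the corresponding values of $c$. For each selection $(s_i)$, the Chinese remainder theorem gives an integer $\tau$ with $\tau\equiv s_i\pmod{p_i}$ for all $i$. Subtracting $\tau$ moves every selected time onto its reporting grid. The selected block matrix is therefore PSD.

Since each $\kappa_k\ge1$, Lemma 3 applies with $\kappa=\max_k\kappa_k$. By Lemma 1, $c^\kappa$ is realisable.

*Lower bound.* For a positive integer $r\le R$, take

$$E=\{m\nu_0+n\nu_1:0\le m,n<r\},\qquad h_{01}(m\nu_0+n\nu_1)=r^{-1/2}e^{2\pi\iota mn/r}. \tag{8}$$

The $r$ numbers $n\nu_1$ are distinct modulo $\nu_0$, and the $r$ numbers $m\nu_0$ are distinct modulo $\nu_1$. Hence $h_{01}$ is a unitary $r\times r$ matrix, and (6) gives $\kappa(c)\ge\sqrt r$. This proves (a).

*Part (b).* Let $g=g_{01}$ be given by (5) and (8), and put $H_{00}=H_{11}=|g|$ and $H_{01}=g$. This density is smooth and PSD. The arcs in Lemma 2 are disjoint from their reflections, so its support avoids $\nu_0\mathbb Z\cup\nu_1\mathbb Z$. As in Lemma 1, $H$ is the density of the moving averages of a Gaussian fine-scale process.

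At the frequencies $\pm(u+\eta)$, the reports have spectral density $\sqrt r\,\varphi(\eta)$. The corresponding cross-spectral matrices have norm $\varphi(\eta)$. Integrating over $\eta$ gives $\rho\le r^{-1/2}$.

The intervals $\pm(e+J)$ have disjoint images in $\hat\Gamma$. The total variation of $G$ is therefore $\int|g|=c_{00}(0)=c_{11}(0)$. Now take any fine-scale process with these report covariances. Let $f$ be the spectral density of its moving averages with respect to their trace measure $\mu$ on $\mathbb R$. Since $G$ is the image of $f_{01}\,d\mu$,

$$\int|g|\le\int|f_{01}|\,d\mu\le\int\sqrt{f_{00}f_{11}}\,d\mu\le\tfrac12\int(f_{00}+f_{11})\,d\mu=\int|g| .$$

Equality holds throughout, so $f_{00}=f_{11}=|f_{01}|$ almost everywhere. The transfer function $f_{01}/f_{11}$ has modulus one, and it maps $\bar z_1$ to $\bar z_0$ with zero mean-square error. ∎

### IVc Proof of Theorem 3

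Continuous functions are dense in $L^2(S_i+\pi_i|G|)$. Hence the admissibility inequality

$$\Big|\int abg\,d\omega\Big|\le\|a\|_0\|b\|_1 \tag{9}$$

holds for all bounded Borel functions $a$ and $b$ of periods $\nu_0$ and $\nu_1$ respectively.

*Sufficiency of (2).* Assume (2), with strict inequality for now if $\nu_*=0$. Write $g=|g|e^{\iota\psi}$ on $I=[-W,W)$, with $\psi$ Borel. We split $\psi$ into two periodic parts.

Regard $D=[-W,W-\nu_1)$, which may be empty, as an arc of $\mathbb T_0$. Its complement is a half-open arc whose length is positive and at least $\nu_*$. Every forward orbit of the rotation by $\nu_1$ enters this complement, because the orbit is either dense or equally spaced with spacing $\nu_*$. We can therefore define a Borel function $\psi_0$ on $\mathbb T_0$ by setting $\psi_0=0$ off $D$ and

$$\psi_0(\omega)=\psi_0(\omega+\nu_1)+\psi(\omega)-\psi(\omega+\nu_1),\qquad\omega\in D .$$

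The function $\psi_1=\psi-\psi_0$ agrees at any two points of $I$ that differ by $\nu_1$. It thus extends to a Borel function of period $\nu_1$. Applying (9) to $|a|e^{-\iota\psi_0}$ and $|b|e^{-\iota\psi_1}$ gives

$$\int|abg|\le\|a\|_0\|b\|_1 .$$

So $\rho^\#\le1$, and $c$ is realisable by Theorem 1.

If $\nu_*=0$ and equality holds in (2), split the phase on a slightly shorter interval $I'$. This gives $\int_{I'}|abg|\le\|a\|_0\|b\|_1+\int_{I\setminus I'}|abg|$. Now let $I'$ increase to $I$.

*Necessity of (2).* Suppose that (2) fails. We find a cycle among the frequencies in $(-W,W)$.

In the rational case, write $\nu_0=q\nu_*$ and $\nu_1=p\nu_*$ with $p,q\ge2$ coprime. The band contains $p+q$ frequencies with spacing $\nu_*$. They are distinct in $\hat\Gamma=\mathbb R/pq\nu_*\mathbb Z$, because $p+q\le pq$. They form $p+q$ edges on $p+q$ vertices, so they contain a cycle. In the irrational case, the band contains a four-cycle $e,\ e+\nu_0,\ e+\nu_0+\nu_1,\ e+\nu_1$.

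Let $E$ be such a cycle, of length $2m$. With exactly one negative edge, its signed adjacency matrix has norm $2\cos(\pi/(2m))$. Divide the signs by this number to obtain $h_{01}$. Then (6) gives $\kappa(c)\ge1/\cos(\pi/(2m))>1$, and Lemma 2 lets us take $c$ of bandwidth $W$.

*The bounds (3).* For $r=\lceil2W/(\nu_0+\nu_1)\rceil$, a translate of the set in (8) lies in $(-W,W)$. This proves the lower bound.

For the upper bound, assume that $\nu_1>\nu_0$ and put $M=\lceil2W/\nu_1\rceil$. Each class modulo $\nu_1$ contains at most $M$ points of $I$. Partition $\mathbb T_0$ into finitely many arcs $A_n$ that are short enough to separate these points. This is possible because no positive multiple of $\nu_1$ lies in $\nu_0\mathbb Z$. For continuous $a$, put

$$g_n(u)=\sum_{\omega\in I,\ \omega\equiv u\ (\mathrm{mod}\ \nu_1)}(a\mathbf 1_{A_n}g)(\omega),\qquad u\in\mathbb T_1 .$$

By (9) and the Riesz representation theorem, $g_n\,du=b_n\,dS_1$ with $\|b_n\|_1\le\|a\mathbf 1_{A_n}\|_0$. At most $M$ of the $g_n$ are non-zero at any point, so the same holds $S_1$-almost everywhere for the $b_n$. Each sum defining $g_n(u)$ has at most one non-zero term. Therefore

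$$\int|abg|\,d\omega=\int|b|\sum_n|b_n|\,dS_1\le\sqrt M\,\|b\|_1\Big(\sum_n\|b_n\|_1^2\Big)^{1/2}\le\sqrt M\,\|a\|_0\|b\|_1 .$$

Theorem 1 gives $\kappa(c)\le\sqrt M$. ∎

### IVd Proof of Theorem 4

*Part (a).* Adjoining independent white series to an admissible pair shows that $K\ge K'$. Next, suppose that every pair of series in $c$ is realisable after inflation by $\kappa$. Add these realisable families over all pairs. Each series occurs in $d$ pairs, so the sum is $c^{d\kappa}$. By (i),

$$\kappa(c)\le d\kappa . \tag{10}$$

This proves $K\le dK'$. If the periods are not nested, Theorem 2 gives $K\ge\sqrt2$.

Suppose that they are nested, so that $\Gamma$ is the finest reporting grid, and let $A\subset\Gamma$ be finite. In the partial matrix of Lemma 1, the entry joining $(i,t)$ and $(j,t')$ is specified exactly when the cosets $t+\Lambda_i$ and $t'+\Lambda_j$ meet. Any two such cosets are nested or disjoint.

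In any induced subgraph, take a vertex with the largest period. Its coset lies in those of all its neighbours, so its neighbours form a clique. Hence the graph is chordal. The cosets of any clique have a common point, and subtracting that point moves all the times in the clique onto their reporting grids. Every fully specified principal submatrix is thus PSD. Fact (iii) and Lemma 1 show that $c$ is realisable.

*Part (b).* The upper bound was proved in Section IVb. For the lower bound, fix $k$ and put $p=p_k$. If $p=1$, then $\kappa_k=1\le K$. Otherwise, rescale so that $T=1$, keep only the series $0,\dots,k$, and take

$$E=\Big\{2\pi\sum_{i=0}^k\frac{n_i}{p_i}\ :\ n\in\{0,\dots,p-1\}^{k+1}\Big\}.$$

By coprimality, two of these frequencies are congruent modulo $\nu_i$ exactly when their vectors $n$ agree outside coordinate $i$. Thus $E$ is a grid of $p^{k+1}$ points, all distinct in $\hat\Gamma$, and $E_i$ is its set of $p^k$ lines in direction $i$.

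Each point lies on $k+1$ lines, and each line contains $p$ points. Apply (iv) to the point–line incidence graph. We obtain signs $\varepsilon_i(e)$ such that, for all periodic $w$,

$$\sum_{e\in E}\Big|\sum_i\varepsilon_i(e)w_i(e)\Big|^2\le\big(\sqrt k+\sqrt{p-1}\big)^2N(w).$$

The diagonal terms on the left add up to $pN(w)$. The hypothesis of Lemma 2 therefore holds for

$$h_{ij}(e)=-\frac{\varepsilon_i(e)\varepsilon_j(e)}{\lambda}\quad(i\ne j),\qquad\text{whenever }\lambda\ge\lambda_0:=k-1+2\sqrt{k(p-1)} .$$

The balanced tuple $w_i=\varepsilon_i$ has $N(w)=(k+1)p^k$ and $Q(w)=-k(k+1)p^{k+1}/\lambda$. Hence

$$\kappa(c)\ge kp/\lambda . \tag{11}$$

Take $\lambda=\lambda_0$ and let the remaining series be independent and white. Then

$$K\ge\frac{kp}{k-1+2\sqrt{k(p-1)}}\ge\frac{kp}{k-1+\sqrt{(k-1)^2+4kp}}=\frac{\kappa_k}2 .$$

*Part (c).* Take $k=d$. Since $p\ge6d$, we have $\lambda_0\le(1/6+2/\sqrt6)\,p<p$. We may therefore choose $\lambda=p$, and (11) gives $\kappa(c)\ge d$.

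For $i\ne j$, the $E_i\times E_j$ matrix of moduli $|h_{ij}(e)|$ is a direct sum of $p\times p$ blocks with all entries $1/p$, so it has norm 1. Integrating over $\eta$ as in Lemma 2 gives $\rho^\#\le1$ for this pair. Every pair is realisable by Theorem 1. Finally, (10) shows that this implies $\kappa(c)\le d$. ∎

## V Discussion: Testing Joint Stationarity

The realisable families form a closed convex cone in the topology of pointwise convergence. Every non-realisable family therefore violates a linear inequality that involves finitely many covariances and holds for all fine-scale processes. Given independent replicates from many locations, as in [1], the sample version of that inequality detects the violation with probability tending to one. With non-nested periods, joint stationarity can thus be refuted even when all covariances depend only on the lag.

The aliasing bounds in [1] concern spectra concentrated below half the smallest reporting rate, which is inside the range (2). For two series, a violation requires cross-spectral mass outside that range. Conversely, the approximating processes in Lemma 1 have smooth and compactly supported spectra. Requiring Schwartz covariances, as [1] does, therefore adds no further constraint unless the rate of decay is quantified.

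All our results concern second moments, and the positive ones give approximation to arbitrary accuracy rather than exact reproduction. For three or more series, the exact value of $K$ remains open in general. We have determined it to within a factor of two for pairwise coprime periods, and to within a factor of $d$ for other commensurate periods.

## References

[1] A. Bhowmik, J. Ghosh and O. Koyejo. Frequency domain predictive modelling with aggregated data. *AISTATS*, PMLR 54:971–980, 2017.

[2] B. D. O. Anderson, M. Deistler, E. Felsenstein, B. Funovits, L. Koelbl and M. Zamani. Multivariate AR systems and mixed frequency data: g-identifiability and estimation. *Econometric Theory* 32, 2016.

[3] P. A. Zadrozny. Extended Yule–Walker identification of VARMA models with single- or mixed-frequency data. CESifo Working Paper 5884, 2016.

[4] P. P. Vaidyanathan and P. Pal. Sparse sensing with co-prime samplers and arrays. *IEEE Trans. Signal Process.* 59, 2011.

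[5] W. Rudin. The extension problem for positive-definite functions. *Illinois J. Math.* 7, 1963.

[6] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.* 58, 1984.

[7] G. Blekherman and K. Shu. Sums of squares and sparse semidefinite programming. arXiv:2010.11311.

[8] E. Gagliardo. On integral transformations with positive kernel. *Proc. Amer. Math. Soc.* 16, 1965.

[9] N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. *Combinatorica* 27, 2007.

[10] B. S. Tsirelson. Quantum generalizations of Bell's inequality. *Lett. Math. Phys.* 4, 1980.

[11] S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.* 24, 1994.

[12] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16, 1965.

[13] A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.* 182, 2015. Theorem numbering follows arXiv:1304.4132.

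[14] S. Designolle. Most incompatible measurements and sum-of-squares optimisation. arXiv:2509.10381.
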